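# On Plug-and-Play Regularization using Ordinary Nonlocal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational theory of plug-and-play (PnP) regularization with kernel denoisers requires a positive semidefinite kernel. Ordinary nonlocal means (NLM) averages over a square search window and violates this requirement, so existing analyses replace the window by a hat function. We ask how large the violation can be and whether it matters. We prove that every eigenvalue of ordinary NLM exceeds $-3/5$, whatever the image, window size, patch size and bandwidth. The constant is sharp, and large noisy images approach it with high probability. It depends on the complete positivity of the Gaussian: for general nonnegative positive semidefinite affinities, the sharp constant is $-4/5$. In dimension $d$, the two constants are $-(2^d-1)/(2^d+1)$ and $-(3^d-1)/(3^d+1)$. We then derive sharp consequences for PnP. The filter $(3I+5W)/8$ is a scaled proximal map for every NLM denoiser $W$. With $W$ itself and an $L$-smooth convex loss, scaled PnP-ADMM converges to a saddle point when $\rho\ge 3L/8$. Scaled PnP-FISTA keeps its rate for one-dimensional signals, but can diverge on an image with nine missing pixels. A change in the momentum term restores the $O(1/k^2)$ rate without changing the reconstruction.

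**Index Terms:** image reconstruction, plug-and-play regularization, nonlocal means, search window, completely positive matrix, convergence.

## I. Introduction

Many imaging tasks amount to estimating an image from degraded measurements $b\approx Ax$. A common approach is to minimize $f+g$, where the loss $f$ measures disagreement with $b$ and the regularizer $g$ favors plausible images.

### A. Plug-and-Play Regularization

PnP methods run a proximal algorithm for this problem with a denoiser in place of the proximal map of $g$ [2]. For a kernel denoiser $W=D^{-1}K$, Gavaskar, Athalye and Chaudhury [1] identified the problem being solved. If the kernel matrix $K$ is positive semidefinite, then $W$ is the proximal map of a convex quadratic in the inner product defined by $D$. Versions of FISTA and ADMM written in this inner product inherit their usual guarantees.

### B. Motivation

In practice, NLM [3] compares a pixel only with the pixels in a square window around it. As observed in [1], this truncation can destroy semidefiniteness. The remedy adopted there, following [2], is to taper the window with a hat function. This leaves two questions about the filter as it is ordinarily implemented.

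1. How negative can its eigenvalues be, over all images?
2. Do the scaled PnP algorithms still converge, and if so, to what?

For an $11\times11$ window, the diagonal of $K$ gives only $\lambda_{\min}(W)\ge-1+2/121$. The frequency response of a plain moving average dips to about $-0.22$. We are not aware of any work that locates the worst case between these values.

### C. Contributions

1. Theorem IV.1 answers the first question in every dimension, both for Gaussian affinities and for all nonnegative positive semidefinite affinities. Theorem IV.2 gives the exact constant for completely positive affinities and a window of any shape.
2. Theorems V.2 and V.3 answer the second question. They give sharp thresholds for scaled PnP-ADMM and for a family of algorithms containing scaled PnP-FISTA. By Theorem IV.1, these become parameter rules that do not depend on the image or the NLM settings.

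### D. Organization

Section II recalls the algorithms and related work, and Section III defines the denoisers. The spectral results are in Section IV and their algorithmic consequences in Section V. Section VI gives an example of divergence, and Section VII concludes. The longer proofs are in the Appendix.

### E. Notation

The entrywise product of matrices is $\circ$, and $\mathbf 1$ is the constant image. We write $\langle x,y\rangle=x^\top Dy$ and $\|x\|^2=\langle x,x\rangle$, and use $\|\cdot\|_2$ for the Euclidean norm. The order $\succeq$ on operators refers to $\langle\cdot,\cdot\rangle$. For $S\succeq0$, we put $\|x\|_S^2=\langle x,Sx\rangle$.

## II. Background

### A. Scaled PnP Algorithms

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and *$L$-smooth*, meaning that $D^{-1}\nabla f$ is $L$-Lipschitz in $\|\cdot\|$. For $\rho>0$, let $F=\rho^{-1}D^{-1}\nabla f$. The scaled PnP-ADMM algorithm of [1] is

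$$
\begin{aligned}
x_{k+1}&=\arg\min_x\ \rho^{-1}f(x)+\tfrac12\|x-z_k+\rho^{-1}\nu_k\|^2,\\
z_{k+1}&=W(x_{k+1}+\rho^{-1}\nu_k),\\
\nu_{k+1}&=\nu_k+\rho(x_{k+1}-z_{k+1}).
\end{aligned}\tag{1}
$$

Let $t_1=1$, $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $\omega_k=(t_k-1)/t_{k+1}$. For $\rho\ge L$, scaled PnP-FISTA starts from $y_1=x_0$ and iterates

$$
q_k=y_k-F(y_k),\qquad x_k=Wq_k,\qquad y_{k+1}=x_k+\omega_k(x_k-x_{k-1}).\tag{2}
$$

Both algorithms seek a *fixed point*, that is, a solution of $x=W(x-F(x))$.

### B. Prior Work on PnP Regularization

The convergence theorems of [1] require the spectrum of $W$ to lie in $[0,1]$. The linear convergence theorems of [5], [6] make the same assumption, and [6] notes that a box window does not guarantee it. Nair, Gavaskar and Chaudhury [4] prove convergence of the unaccelerated PnP-ISTA for averaged denoisers, which allows negative eigenvalues. Their ADMM theorem requires a $1/2$-averaged denoiser, which excludes them. Averaging a denoiser with the identity is a familiar way to make it proximal [7]; we determine exactly how much is needed.

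### C. Related Inequalities

The constant $2^d$ appears in the symmetrization inequalities of Siegmund-Schultze and von Weizsäcker [8] and Li and Madiman [9]. For an unweighted box window, inequality (4) below with $\beta=2^d$ is a reformulation of theirs. Our proof uses the weight-shifting argument of Motzkin and Straus [10]. Aharoni, Alon and Berger [11] bounded the Laplacian spectrum of unweighted graphs that have no large induced star. Our setting differs in that the weights and degrees depend arbitrarily on an image.

The constant $3$ appears in the majorant inequality for exponential sums [12, Ch. 7], where Logan [13] showed it to be optimal; see also [14]. Appendix A is a self-contained discrete counterpart of that phenomenon.

## III. Kernel Denoisers with a Search Window

Let $\Omega=\{1,\dots,N\}^d$ and $n=N^d$. A *window* is a graph $\Gamma$ on $\Omega$ with at least one edge. Its matrix $B$ has $B_{ij}=1$ if $i=j$ or $i,j$ are adjacent, and $B_{ij}=0$ otherwise. The *box window* of integer radius $R\ge1$ has $B_{ij}=1$ exactly when $\|i-j\|_\infty\le R$.

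An *affinity* $G$ is a symmetric nonnegative matrix with positive diagonal. The associated denoiser is

$$
K=B\circ G,\qquad D=\operatorname{diag}(K\mathbf 1),\qquad W=D^{-1}K.\tag{3}
$$

It is self-adjoint in $\langle\cdot,\cdot\rangle$, its spectrum lies in $(-1,1]$, and $\lambda_{\min}(W)$ is the minimum of $x^\top Kx/x^\top Dx$.

*Ordinary NLM* uses the box window and $G_{ij}=\exp(-\|P_i-P_j\|_2^2/h^2)$. Here $P_i$ is the patch centered at $i$ in a guide image $\zeta$, with any boundary extension. As in [1], the guide is held fixed, so $W$ is linear.

**Definition III.1.** $G$ is *completely positive* if $G=\int w(t)w(t)^\top d\mu(t)$ for a positive measure $\mu$ and entrywise nonnegative vectors $w(t)$.

The NLM affinity is completely positive, because

$$
e^{-\|a-a'\|_2^2/h^2}=C\int e^{-2\|a-t\|_2^2/h^2}\,e^{-2\|a'-t\|_2^2/h^2}\,dt
$$

for a constant $C>0$. The same identity covers the bilateral filter. Complete positivity is preserved by entrywise products and positive diagonal scalings. It implies positive semidefiniteness, but is strictly stronger.

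## IV. How Negative Can the Eigenvalues Be?

### A. Sharp Spectral Bounds

**Theorem IV.1.** *Let $W$ be given by (3) with a box window.*

*(i) If $G$ is completely positive, then*
$$\lambda_{\min}(W)>-\frac{2^d-1}{2^d+1}.$$
*For every fixed $R$, $h$ and patch size, this bound is the infimum of $\lambda_{\min}(W)$ for ordinary NLM over all $N$ and all guides.*

*(ii) If $G$ is positive semidefinite, then*
$$\lambda_{\min}(W)>-\frac{3^d-1}{3^d+1}.$$
*This bound is the infimum over all $R$, $N$ and $G$, even if $G$ is required to have unit diagonal.*

The bound in (i) follows from a formula for arbitrary windows. Let $\beta(\Gamma)\ge1$ be the largest adjacency spectral radius of an induced bipartite subgraph of $\Gamma$.

**Theorem IV.2.** *For any window $\Gamma$, the infimum of $\lambda_{\min}(W)$ over completely positive affinities is $-(\beta(\Gamma)-1)/(\beta(\Gamma)+1)$.*

The following lemma removes the degree matrix from both problems.

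**Lemma IV.3.** *Let $\beta\ge1$. Suppose that all nonnegative $u,v$ with disjoint supports satisfy*
$$2u^\top Kv\le\beta\,(u^\top Ku+v^\top Kv).\tag{4}$$
*Then $\lambda_{\min}(W)\ge-(\beta-1)/(\beta+1)$.*

*Proof.* Split $x=u-v$ into its positive and negative parts. Put $s=u^\top Ku+v^\top Kv$ and $r=u^\top Kv$. Then $x^\top Kx=s-2r$, while

$$
x^\top Dx=\sum_{i,j}K_{ij}\frac{x_i^2+x_j^2}{2}\ge\sum_{i,j}K_{ij}|x_i||x_j|=s+2r.
$$

Hence $(\beta+1)x^\top Kx+(\beta-1)x^\top Dx\ge2\beta s-4r\ge0$. ∎

*Proof of Theorem IV.2.* Write $\beta=\beta(\Gamma)$. Since $K=\int\operatorname{diag}(w)B\operatorname{diag}(w)\,d\mu$ with $w\ge0$, it suffices to prove (4) for $K=B$. Let

$$Q(u,v)=\beta(u^\top Bu+v^\top Bv)-2u^\top Bv.$$

Suppose the support of $u$ contains adjacent pixels $i,j$. Since $B_{ii}+B_{jj}-2B_{ij}=0$, the function $Q$ is affine in the amount of mass moved between $u_i$ and $u_j$. We can therefore move all their mass to one of the two pixels without increasing $Q$. This shrinks the support. Repeating the step for $u$ and for $v$, we may assume that both supports are independent sets.

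The two supports now induce a bipartite subgraph, with adjacency matrix $A_0$ say. Then

$$Q(u,v)=\beta\|u+v\|_2^2-(u+v)^\top A_0(u+v)\ge0.$$

Lemma IV.3 gives the lower bound.

Conversely, take an induced bipartite subgraph with spectral radius $\beta$. Let $w$ be a nonnegative eigenvector for $\beta$, extended by zero, and let $G=ww^\top+\varepsilon I$. Let $x$ equal $+1$ and $-1$ on the two sides of the subgraph, and $0$ elsewhere. As $\varepsilon\downarrow0$,

$$x^\top Kx\to(1-\beta)\|w\|_2^2,\qquad x^\top Dx\to(1+\beta)\|w\|_2^2.\qquad∎$$

*Proof of Theorem IV.1.* **The bound in (i).** The box around a pixel is the union of $2^d$ closed orthants, each of which is a clique of $\Gamma$. In an induced bipartite subgraph, the neighbors of a vertex are pairwise nonadjacent. All degrees are therefore at most $2^d$.

In each component, a vertex with largest first coordinate has degree at most $2^{d-1}$. So no component is $2^d$-regular, and $\beta(\Gamma)<2^d$. Now apply Theorem IV.2.

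**Sharpness in (i).** Consider the lattice and guide

$$
\Lambda=\{Rz:\ z\in\mathbb Z^d,\ z_1\equiv\dots\equiv z_d \!\!\pmod 2\},\qquad
\zeta_i=\begin{cases}T,&i\in\Lambda,\\0,&i\notin\Lambda.\end{cases}\tag{5}
$$

Let $i\in\Lambda$ be far from the boundary. Its window contains exactly $2^d$ other points of $\Lambda$, namely $i+R\{\pm1\}^d$. They have the same patch as $i$ and the opposite parity of $z_1$. Every remaining pixel $j$ in the window has $G_{ij}\le\varepsilon:=e^{-T^2/h^2}$, since $\zeta_j\neq\zeta_i$.

Set $x_{Rz}=(-1)^{z_1}$ on the $m$ points of $\Lambda$ in a large interior cube, and $x=0$ elsewhere. As the cube grows,

$$
x^\top Kx=(1-2^d+o(1))\,m,\qquad 1+2^d\le\frac{x^\top Dx}{m}\le1+2^d+(2R+1)^d\varepsilon .
$$

Letting $m$ and $T/h$ tend to infinity gives the claim.

**The bound in (ii).** Partition $\Omega$ into cubic cells of side $R+1$, truncated at the boundary, with $m$ cells along each axis. Each cell is a clique. Adjacent pixels lie in equal or touching cells, a relation we denote by $C\approx C'$. The $0$–$1$ matrix of this relation has spectral radius

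$$\beta=\Big(1+2\cos\frac{\pi}{m+1}\Big)^d\in[1,3^d).$$

Write $G_{ij}=\phi_i^\top\phi_j$. For $u,v\ge0$, put $U_C=\sum_{i\in C}u_i\phi_i$ and $V_C=\sum_{i\in C}v_i\phi_i$. Since $G$ is entrywise nonnegative,

$$
2u^\top Kv\le2\sum_{C\approx C'}U_C^\top V_{C'}\le\beta\sum_C\big(\|U_C\|_2^2+\|V_C\|_2^2\big)\le\beta\,(u^\top Ku+v^\top Kv).
$$

Lemma IV.3 applies. Sharpness in (ii) is proved in Appendix A. ∎

For $d=2$, the guide (5) is a diagonal screen of dots. When $R=1$, it is a checkerboard.

**Remark IV.4.** Theorem IV.2 also handles other windows. Among any six points in a disc of radius $R$, two are at distance at most $R$. Round windows in the plane therefore have $\beta(\Gamma)\le5$ and $\lambda_{\min}(W)\ge-2/3$.

Next, suppose a square window is tapered by a hat function in one direction only. The hat is completely positive, being the autocorrelation of an indicator, so it can be absorbed into $G$. What remains is a box constraint in one coordinate. The argument for $d=1$ then gives $\lambda_{\min}(W)>-1/3$. ◆

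### B. Consequences for Nonlocal Means

**Corollary IV.5.** *Let $d=2$ and $\tau\in[0,1]$. The filter $\tau I+(1-\tau)W$ is a scaled proximal map of a convex function for every ordinary NLM denoiser $W$ if and only if $\tau\ge3/8$. In that case the scaling matrix can be taken to be $D$.*

*Proof.* If $\tau\ge3/8$, the kernel $\tau D+(1-\tau)K$ is nonnegative, positive semidefinite, and has the same row sums as $K$. By [1], the filter of such a kernel is a $D$-scaled proximal map.

If $\tau<3/8$, some guide gives the filter a negative eigenvalue. This is impossible for a proximal map, which is monotone in its own inner product. ∎

The extremal guide is artificial, but noise reproduces it locally. The argument is the standard one for random Schrödinger operators [15].

**Corollary IV.6.** *Fix $d$, $R$, $h$, the patch size, and $\sigma,\varepsilon>0$. Let the guide be any image with values in $[0,1]$, plus white Gaussian noise of variance $\sigma^2$. There is $a>0$, independent of the image, such that for all large $N$, ordinary NLM satisfies*

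$$
\Pr\Big[\lambda_{\min}(W)>-\frac{2^d-1}{2^d+1}+\varepsilon\Big]\le e^{-an}.
$$

*Proof.* The construction (5) gives a test vector whose Rayleigh quotient is within $\varepsilon/2$ of the bound. The quotient depends continuously on the guide in a fixed cube, and on nothing else. It therefore stays within $\varepsilon$ of the bound on an open set of patterns.

On any translate of the cube, the noisy guide falls in this set with probability at least some fixed $p>0$. The grid contains a number of disjoint translates proportional to $n$, and the corresponding events are independent. ∎

The constant $a$ from this proof is very small. The corollary concerns the limit of large images and makes no prediction at a given resolution.

## V. Scaled PnP Algorithms

In this section, $W$ is any denoiser of the form (3), and $\theta=\max\{0,-\lambda_{\min}(W)\}$.

### A. What Is Being Computed

Let $E_+$ and $E_-$ be the spans of the eigenvectors of $W$ with positive and negative eigenvalues. Let $W^\dagger$ be the inverse of $W$ on its range $E_+\oplus E_-$. On this range, the formula of [1] for the regularizer reads

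$$\Phi(x)=\tfrac12\langle x,(W^\dagger-I)x\rangle .$$

It remains meaningful when $\theta>0$, but is then concave on $E_-$.

**Proposition V.1.** *Suppose $\rho/L>\theta/(1+\theta)$. Then $\Psi=f+\rho\Phi$ is convex along $E_+$ and strongly concave along $E_-$. Its saddle points are exactly the fixed points. A fixed point exists if $f(tx)\to\infty$ as $t\to\infty$ for every nonzero $x$ with $Wx=x$.*

*Proof.* We have $\Phi\ge0$ on $E_+$. If $\theta>0$, then $\Phi(x)\le-\frac12(1+1/\theta)\|x\|^2$ on $E_-$, and $\rho(1+1/\theta)>L$. This gives the first claim.

Let $\Pi$ be the orthogonal projection onto $E_+\oplus E_-$. The equation $x=W(x-F(x))$ says that $x=\Pi x$ and $\Pi F(x)+(W^\dagger-I)x=0$. This is stationarity of $\Psi$, which for a differentiable convex–concave function is the saddle point condition.

If $\Psi$ were not coercive on $E_+$, convexity would give a nonzero $x\in E_+$ with $\Psi(tx)\le\Psi(0)$ for all $t\ge0$. Since $f$ has an affine minorant, this forces $\Phi(x)=0$. Then $Wx=x$, contradicting the hypothesis. Finally, a continuous convex–concave function with $\Psi(\cdot,0)$ and $-\Psi(0,\cdot)$ coercive has a saddle point [16, Ch. VI, Prop. 2.2]. ∎

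For NLM, $K$ is irreducible, so $Wx=x$ only for constant images. If $f(x)=\frac12\|Ax-b\|_2^2$ and $A\mathbf 1\ne0$, then $\Psi$ is a coercive quadratic on $E_+$. The fixed point of Proposition V.1 is then unique.

### B. Scaled PnP-ADMM

**Theorem V.2.**

*(i) If $\rho/L>\theta/(1+\theta)$ and a fixed point exists, then $x_k$ and $z_k$ in (1) converge to a common fixed point from every initialization.*

*(ii) If $\rho/L<\theta/(1+\theta)$, then (1) is unbounded for $f=\frac L2\|\cdot\|^2$ and almost every initialization.*

*Proof.* See Appendix B. ∎

For ordinary NLM on images, $\rho\ge3L/8$ therefore suffices, and $3/8$ cannot be lowered. In particular, $\rho=1$ is safe for least squares with $\|A\|_2\le1$, because $D_{ii}\ge1$ allows $L=1$.

### C. Scaled PnP-FISTA

For $c\in[0,1/2)$, replace the last update in (2) by

$$
y_{k+1}=x_k+\omega_k\big[(1-c)(x_k-x_{k-1})+c\,(q_k-q_{k-1})\big].\tag{6}
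$$

The momentum now uses both the input and the output of the denoiser. Since $\omega_1=0$, no $q_0$ is needed. The choice $c=0$ recovers (2). Every $c$ has the same fixed points and uses one gradient and one denoiser call per iteration.

As $\Psi$ has no minimum when $\theta>0$, we measure progress at the input of the denoiser, using

$$
J(q)=\sup_u\Big\{\rho^{-1}f(q+u)-\tfrac12\|u\|^2\Big\}+\tfrac12\,q^\top(D-K)q .
$$

For $\rho\ge L$, this function is closed, proper and convex. Appendix C shows that its minimizers are the points $x^\star-F(x^\star)$, where $x^\star$ is a fixed point, and that $\rho\min J=\Psi(x^\star)$.

**Theorem V.3.** *Let $\rho\ge L$, suppose a fixed point $x^\star$ exists, and run (2) with the update (6).*

*(i) If $\lambda_{\min}(W)>-\frac{1+2c}{3-2c}$, then $J(q_k)-\min J=O(1/k^2)$. If the fixed point is unique, then $x_k\to x^\star$.*

*(ii) If $\lambda_{\min}(W)<-\frac{1+2c}{3-2c}$, there is a convex $L$-smooth quadratic loss for which the iterates are unbounded for almost every $x_0$.*

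*(iii) If $\lambda_{\min}(W)\ge-3/5$ and $c=3/8$, then for all $k\ge1$,*
$$J(q_k)-\min J\le\frac{5\,\|x_0-x^\star\|^2}{(k+1)^2}.$$

*Proof.* See Appendix C. ∎

At $c=0$, the threshold is $-1/3$, the familiar stability limit of the scalar recursion with momentum one. It coincides with the bound of Theorem IV.1(i) for $d=1$. Thus the algorithm of [1] keeps its rate with ordinary NLM on every one-dimensional signal. By Remark IV.4, it also does so on images if the window is tapered in one direction.

Table I combines Theorems IV.1, V.2 and V.3. Each entry in the last two columns is the smallest value that works for the entire class. For $\beta=2^d$ or $3^d$, these values are $(\beta-1)/(2\beta)$ and $1/2-1/\beta$.

**Table I.** Sharp constants for box windows.

| Affinity | $d$ | $\inf\lambda_{\min}(W)$ | $\rho/L$ in ADMM | $c$ in FISTA |
|---|---|---|---|---|
| NLM | 1 | $-1/3$ | $1/4$ | $0$ |
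| NLM | 2 | $-3/5$ | $3/8$ | $1/4$ |
| NLM | 3 | $-7/9$ | $7/16$ | $3/8$ |
| Positive semidefinite | 1 | $-1/2$ | $1/3$ | $1/6$ |
| Positive semidefinite | 2 | $-4/5$ | $4/9$ | $7/18$ |

## VI. Divergence in Image Inpainting

The failure of (2) occurs in a standard restoration problem, for every admissible step size.

**Example VI.1.** Let $d=2$ and use the guide (5) with $(2R+1)^2e^{-T^2/h^2}\le0.48$. For the $11\times11$ window of [1], $T=3h$ suffices. Let $f(x)=\frac12\|Ax-b\|_2^2$, where $A$ observes every pixel except the nine pixels

$$i_0+j(R,R)+l(R,-R),\qquad j,l\in\{-1,0,1\}.$$

Here $i_0\in\Lambda$ is far from the boundary.

These pixels induce a $3\times3$ grid graph in $\Gamma$, whose smallest adjacency eigenvalue is $-2\sqrt2$. Let $v$ be the corresponding eigenvector, extended by zero. Then $Av=0$ and

$$\frac{v^\top Kv}{v^\top Dv}\le-\frac{2\sqrt2-1}{5.48}<-\frac13 .$$

For any $\rho\ge L$, the operator $C=I-\rho^{-1}D^{-1}A^\top A$ satisfies $C\succeq0$ and $Cv=v$. The matrices $WC$ and $C^{1/2}WC^{1/2}$ have the same eigenvalues. Testing the latter on $v$ shows that $WC$ has an eigenvalue $\lambda<-1/3$.

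Let $\ell$ be a left eigenvector for $\lambda$, and put $a_k=\ell^\top(x_k-x^\star)$. Then (2) gives $a_1=\lambda a_0$ and

$$a_{k+1}=\lambda a_k+\omega_k\lambda(a_k-a_{k-1}).$$

By Lemma C.1, the iterates grow geometrically for every $x_0$ outside a hyperplane. On the same problem, (6) with $c=1/4$ converges to the unique fixed point. ◆

In particular, the hypothesis of nonnegative spectrum in [5] can fail with a box window, and convergence can fail with it.

## VII. Conclusion

We determined how far a search window can take a kernel denoiser from being a proximal map. For images, the sharp eigenvalue bound is $-3/5$ for Gaussian affinities and $-4/5$ for general positive semidefinite ones. These constants give sharp, image-independent rules under which ordinary NLM can be used in PnP without tapering. The convergence results assume a fixed guide. The spectral bounds do not cover variants of NLM that reduce the weight of the central pixel.

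## Appendix

### A. Sharpness in Theorem IV.1(ii)

We start from a periodic train of bumps. We push the two bumps at the edge of the window outward for pixels of equal parity, and inward for pixels of opposite parity. A logarithmic bump makes this possible at bounded cost in the Fourier domain.

Fix $m\ge1$, $p=2m+1$ and $R=2p+1$. For $t\in\mathbb Z$, define

$$
\varphi(t)=\Big(\frac1{|t|+1}-\frac1{m+1}\Big)_+,\qquad \psi(t)=\operatorname{sign}(t)\varphi(t),\qquad S=\sum_t\varphi(t).
$$

Then $S\to\infty$ as $m\to\infty$. The sequence $\varphi$ is even, finitely supported, and convex on $t\ge0$. It is therefore a nonnegative combination of hat functions, hence positive definite. So is its periodization $\pi_0(t)=\sum_k\varphi(t-kp)$.

For $0<\omega\le\pi$, consider $\sum_{t\ge1}\varphi(t)\sin t\omega$. The terms with $t\le1/\omega$ contribute at most $1$ in modulus. By summation by parts, the others contribute at most $\omega/\sin(\omega/2)\le\pi$. Hence $|\widehat\psi|\le2(1+\pi)<9$.

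The even sequence $s(t)=\psi(t-p)+\psi(-t-p)$ thus satisfies $|\widehat s|\le18$ and $|s|\le\pi_0$. With $\delta$ the unit impulse, put

$$g_0=\pi_0+s+36\,\delta,\qquad g_1=\pi_0-s.$$

Both sequences are nonnegative. Moreover, $g_0+g_1=2\pi_0+36\delta$ and $g_0-g_1=2s+36\delta$ are positive definite. Direct summation gives

$$
a_0:=\sum_{|t|\le p}g_0(t)=S+2\varphi(0)+36,\qquad a_1:=\sum_{|t|\le p}g_1(t)=3S,
$$

and $g_1(\pm(p+1))=0$.

For $j,j'\in\mathbb Z$ and $\epsilon,\epsilon'\in\{0,1\}$, define

$$
H(2j+\epsilon,\,2j'+\epsilon')=\tfrac12(g_0+g_1)(j-j')+\tfrac12(-1)^{\epsilon+\epsilon'}(g_0-g_1)(j-j').
$$

This kernel is positive semidefinite. It equals $g_0(j-j')$ for equal parities and $g_1(j-j')$ for opposite parities, so it is nonnegative. Within distance $R$ of any integer, its entries of equal parity sum to $a_0$, and those of opposite parity sum to $a_1$.

Let $\Omega'$ be the set of pixels whose $d$ coordinates all have the same parity. Put $G_{ij}=g_0(0)^{-d}\prod_{l=1}^dH(i_l,j_l)$ on $\Omega'\times\Omega'$, and extend $G$ by the identity on the remaining pixels. Then $G$ is nonnegative and positive semidefinite, with unit diagonal.

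Take $x_i=(-1)^{i_1}$ on $\Omega'$ and $x_i=0$ elsewhere. For interior $i\in\Omega'$,

$$x_i(Kx)_i=\frac{a_0^d-a_1^d}{g_0(0)^d},\qquad D_{ii}=\frac{a_0^d+a_1^d}{g_0(0)^d}.$$

As $N\to\infty$, the Rayleigh quotient tends to $(a_0^d-a_1^d)/(a_0^d+a_1^d)$. As $m\to\infty$, we have $a_1/a_0\to3$. ∎

### B. Proof of Theorem V.2

Put $q_{k+1}=x_{k+1}+\rho^{-1}\nu_k$. For $k\ge2$, we have $z_k=Wq_k$ and $\rho^{-1}\nu_k=(I-W)q_k$. So (1) becomes

$$
x_{k+1}+F(x_{k+1})=(2W-I)q_k,\qquad q_{k+1}=Wq_k-F(x_{k+1}).\tag{7}
$$

The map $q_k\mapsto q_{k+1}$ is continuous. It fixes $q^\star$ exactly when $q^\star=x^\star-F(x^\star)$ for a fixed point $x^\star$.

**(i)** We combine a quadratic constraint with a quadratic Lyapunov function, in the manner of [17]. Let $e_k=q_k-q^\star$, $p_k=F(x_{k+1})-F(x^\star)$ and $\kappa=1+\rho/L$. The Baillon–Haddad inequality [18, Ch. 18] states that $\langle p_k,x_{k+1}-x^\star\rangle\ge(\rho/L)\|p_k\|^2$. With (7), it gives

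$$
e_{k+1}=We_k-p_k,\qquad \langle p_k,(2W-I)e_k\rangle-\kappa\|p_k\|^2\ge0.\tag{8}
$$

For an eigenvalue $\lambda$ of $W$, define $m(\lambda)=\kappa(1-\lambda^2)+\lambda(2\lambda-1)$ and

$$
Q_\lambda(e,p)=m(\lambda)\big[(\lambda e-p)^2-e^2\big]+2(2\lambda-1)ep-2\kappa p^2 .
$$

The determinant of this quadratic form is $m(\lambda)^2-(2\lambda-1)^2$. Its two factors are

$$
\begin{aligned}
m(\lambda)+(2\lambda-1)&=(1+\lambda)\big[(\rho/L)(1-\lambda)+\lambda\big],\\
m(\lambda)-(2\lambda-1)&=(1-\lambda)\big[(\rho/L)(1+\lambda)+2-\lambda\big].
\end{aligned}
$$

By hypothesis, both are positive for $-\theta\le\lambda<1$. For such $\lambda$, we get $m(\lambda)>0$. The coefficient of $e^2$ is then negative, so $Q_\lambda$ is negative definite. For $\lambda=1$, we have $m(1)=1$ and $Q_1=-(2\kappa-1)p^2$.

Let $S=m(W)\succ0$. Sum the forms $Q_\lambda$ over an orthonormal eigenbasis and use (8). For some $\varepsilon>0$, this yields

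$$
\|e_{k+1}\|_S^2\le\|e_k\|_S^2-\varepsilon\big(\|(I-W)e_k\|^2+\|p_k\|^2\big).
$$

Hence $(q_k)$ is bounded and $q_{k+1}-q_k=-(I-W)e_k-p_k\to0$. By continuity, any cluster point is fixed by (7). Taking it as $q^\star$, the monotonicity of $\|e_k\|_S$ gives $q_k\to q^\star$. Then $x_k$ and $z_k$ converge to $x^\star=Wq^\star$.

**(ii)** Here $F(x)=\gamma x$ with $\gamma=L/\rho$. By (7), each step multiplies the component of $q_k$ along an eigenvector for $-\theta$ by $(\gamma(1+\theta)-\theta)/(1+\gamma)$. This factor exceeds $1$ because $\gamma\theta>1+\theta$. The component of $q_2$ is nonzero for almost every initialization, so $z_k=Wq_k$ is unbounded. ∎

### C. Proof of Theorem V.3

**Lemma C.1.** *Let $\lambda,\mu<0$ with $\lambda+2\mu<-1$. If $a_1\neq0$ and $a_{k+1}=\lambda a_k+\omega_k\mu(a_k-a_{k-1})$ for $k\ge1$, then $|a_k|$ grows geometrically.*

*Proof.* Since $\omega_1=0$, the numbers $b_k=(-1)^{k-1}a_k/a_1$ with $k\ge1$ are positive, and

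$$b_{k+1}=|\lambda|b_k+\omega_k|\mu|(b_k+b_{k-1}).$$

As $\omega_k\to1$, there is $\gamma>1$ with $b_{k+1}\ge\gamma\min\{b_k,b_{k-1}\}$ for all large $k$. ∎

**The objective.** Put $Z=I-W\succeq0$. The first term of $J$ is a supremum of continuous convex functions of $q$. Suppose $q=y-F(y)$. Since $\rho\ge L$, the expression inside the supremum is concave in $u$, and it is stationary at $u=F(y)$. The first term therefore equals $\rho^{-1}f(y)-\frac12\|F(y)\|^2$ at $q$, and has subgradient $F(y)=y-q$ there. Adding the quadratic term gives, for all $q'$,

$$
J(q')\ge J(q)+\langle y-Wq,\ q'-q\rangle+\tfrac12\|q'-q\|_Z^2 .\tag{9}
$$

Take $y=x^\star$ and $q^\star=x^\star-F(x^\star)$. Then $y=Wq^\star$, so

$$J(q')-J(q^\star)\ge\tfrac12\|q'-q^\star\|_Z^2.\tag{10}$$

Thus $q^\star$ minimizes $J$. Since $F(x^\star)=-Zq^\star$, its value is $\rho^{-1}f(x^\star)+\frac12\langle Zq^\star,Wq^\star\rangle=\rho^{-1}\Psi(x^\star)$.

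Conversely, let $q'$ minimize $J$, and take $y=Wq'$ in (9). This gives $J(q')\ge J(q)+\frac12\|q'-q\|_{I+W}^2$. As $I+W\succ0$, we get $q=q'$, so $y$ is a fixed point.

**The basic inequality.** We adapt the energy argument of Beck and Teboulle [19]. Put $M=cI+(1-c)W$, which may be indefinite, and

$$
\delta_k=J(q_k)-J(q^\star),\quad e_k=q_k-q^\star,\quad s_k=q_k-q_{k-1},\quad w_k=e_k+(t_k-1)s_k,
$$

with $s_1=0$. Abbreviate $t=t_{k+1}$, $s=s_{k+1}$ and $e=e_{k+1}$, and let

$$\Delta=w_{k+1}-w_k=ts-(t_k-1)s_k.$$

By (6) and $M-W=cZ$,

$$t\,(y_{k+1}-Wq_{k+1})=(t_k-1)Ms_k-tWs=-M\Delta+ctZs .$$

Apply (9) at $q=q_{k+1}$, once with $q'=q_k$ and once with $q'=q^\star$. Add the results with weights $t(t-1)=t_k^2$ and $t$ to obtain

$$
t^2\delta_{k+1}-t_k^2\delta_k\le\langle-M\Delta+ctZs,\ w_{k+1}\rangle-\tfrac12t(t-1)\|s\|_Z^2-\tfrac12t\|e\|_Z^2 .
$$

Let $V_k=t_k^2\delta_k+\frac12\langle w_k,Mw_k\rangle$. Expanding, and using $c\langle Zs,e\rangle-\frac12\|e\|_Z^2\le\frac12c^2\|s\|_Z^2$, gives

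$$
V_{k+1}\le V_k-\tfrac12\langle\Delta,M\Delta\rangle-\tfrac12t\big[(1-2c)(t-1)-c^2\big]\|s\|_Z^2 .\tag{11}
$$

**(i)** Write $M=M_+-M_-$ with its positive and negative parts. The hypothesis is equivalent to $4M+(1-2c)Z\succ0$. Since $M$ and $Z$ commute, $4M_-\preceq aZ$ for some $a\in[0,1-2c)$. Define

$$\widetilde V_k=V_k+(t_k-1)^2\|s_k\|_{M_-}^2.$$

We have

$$-\tfrac12\langle\Delta,M\Delta\rangle\le\tfrac12\|\Delta\|^2_{M_-}\le t^2\|s\|_{M_-}^2+(t_k-1)^2\|s_k\|_{M_-}^2.$$

Hence (11) implies

$$
\widetilde V_{k+1}\le\widetilde V_k+\tfrac12t\big[at-(1-2c)(t-1)+c^2\big]\|s\|_Z^2 .
$$

The bracket is negative for large $k$, so $\widetilde V_k$ is bounded above. On the other hand,

$$\tfrac12\langle w_k,Mw_k\rangle\ge-\|e_k\|_{M_-}^2-(t_k-1)^2\|s_k\|_{M_-}^2,$$

and (10) gives $\|e_k\|_{M_-}^2\le\delta_k/2$. Thus $\widetilde V_k\ge(t_k^2-\frac12)\delta_k$. Since $t_k\ge(k+1)/2$, we conclude that $\delta_k=O(1/k^2)$.

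If the fixed point is unique, then $J$ is a closed convex function with a single minimizer. Its sublevel sets are compact, so $q_k\to q^\star$ and $x_k\to x^\star$.

**(ii)** Take $f(x)=\frac L2\langle\mathbf 1,x\rangle^2/\|\mathbf 1\|^2$. Let $v$ be an eigenvector for $\lambda=\lambda_{\min}(W)$. Since $\langle v,\mathbf 1\rangle=0$, we have $\langle v,F(x)\rangle=0$ for all $x$. So $a_k=\langle v,q_k\rangle$ obeys the recursion of Lemma C.1, with $\mu=c+(1-c)\lambda$ and $a_1=\langle v,x_0\rangle$.

The hypothesis is exactly $\lambda+2\mu<-1$. As $\lambda>-1$, it also gives $\mu<0$. Hence $\langle v,x_k\rangle=\lambda a_k$ is unbounded whenever $a_1\ne0$.

**(iii)** Now $M\succeq0$. Since $t\ge t_2>25/16$, the bracket in (11) is positive. Therefore $t_k^2\delta_k\le V_k\le V_1$.

Apply (9) with $y=x_0$ and $q'=q^\star$, noting that $x_0-Wq_1=x_0-x^\star-We_1$. This gives

$$
V_1\le\langle x_0-x^\star,e_1\rangle-\tfrac12\big\langle e_1,\big((1-c)I+cW\big)e_1\big\rangle\le\langle x_0-x^\star,e_1\rangle-\tfrac15\|e_1\|^2\le\tfrac54\|x_0-x^\star\|^2 .
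$$

The claim follows from $t_k\ge(k+1)/2$. ∎
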